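\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\MM}{\mathfrak M}
\newcommand{\RR}{\mathfrak R}
\newcommand{\LL}{\mathfrak L}
\newcommand{\BB}{\mathfrak B}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On the optimality of convex-constrained least squares\\ for the misspecified risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

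\begin{abstract}
We study the estimation, in squared error, of the projection of an unrestricted Gaussian mean onto a closed convex set $\C\subseteq\R^n$. The noise is isotropic with known variance. Our first theorem shows that the largest minimax risk among the convex subsets of $\C$ equals, up to universal constants, the rate given by the local Gaussian width of $\C$. For a convex body, the same rate is forced by a perturbation of the body by one percent, and least squares is minimax up to a universal constant on the perturbed body. An example shows that the perturbation cannot be omitted. It follows that the largest factor by which misspecification can raise the minimax risk is of order $\sqrt n$. Our second theorem settles admissibility for every $\C$: least squares is admissible for this risk if and only if $\C$ is contained in a line or is a two-dimensional plane. Thus every two-dimensional constraint set other than a whole plane produces a Stein phenomenon.
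\end{abstract}

\section{Introduction}

Consider the Gaussian sequence model
\[
Y=\theta^*+\sigma Z,\qquad Z\sim N(0,I_n),
\]
with unknown $\theta^*\in\R^n$ and known $\sigma>0$. Given a nonempty closed convex set $\C\subseteq\R^n$, the constrained least squares estimator is the Euclidean projection $\hat\theta(Y)=\Pi_\C(Y)$. Isotonic regression, nonnegative least squares and the constrained Lasso all have this form.

The optimality of $\hat\theta$ has been studied mostly in the \emph{well-specified} setting $\theta^*\in\C$. There the benchmark is
\[
\RR(\C)=\inf_{\tilde\theta}\sup_{\theta^*\in\C}\E_{\theta^*}\norm{\tilde\theta(Y)-\theta^*}^2 .
\]
Neykov \cite{neykov} showed that $\RR(\C)$ is determined, up to constants, by the local metric entropy of $\C$. The risk of least squares is instead governed by local Gaussian widths \cite{chatterjee}, and it can exceed $\RR(\C)$ by a power of $n$ \cite{zhang,chatterjee,prasadan}. See \cite{pathak} for recent relations between these quantities. In the well-specified setting, then, the Gaussian width measures a cost that a better estimator can avoid.

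When $\theta^*\notin\C$, the estimator $\hat\theta$ targets the best approximation $\Pi_\C(\theta^*)$ to the mean. Following Fang and Guntuboyina \cite{fang}, define the \emph{misspecified risk} of an estimator $\tilde\theta$ by
\[
M(\tilde\theta,\theta^*)=\E_{\theta^*}\norm{\tilde\theta(Y)-\Pi_\C(\theta^*)}^2 .
\]
The usual upper bounds for least squares remain valid for this risk \cite{bellec}. For polyhedral $\C$, Fang and Guntuboyina found the limit of $M(\hat\theta,\theta^*)/\sigma^2$ as $\sigma\downarrow0$. A mean outside $\C$ confines the estimator to a face of $\C$, so the limit can be much smaller than its well-specified counterpart. These results concern one estimator. We ask how well \emph{any} estimator can do, and whether least squares can be improved.

Write
\[
\MM(\C)=\inf_{\tilde\theta}\sup_{\theta^*\in\R^n}M(\tilde\theta,\theta^*),
\qquad
\LL(\C)=\sup_{\theta^*\in\R^n}M(\hat\theta,\theta^*),
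\]
so that $\RR(\C)\le\MM(\C)\le\LL(\C)$. Let $w(K)=\E\sup_{u\in K}\inner{Z,u}$ be the Gaussian width of $K$, and let $B_t(x)$ be the closed ball of radius $t$ about $x$. The standard bound on $\LL(\C)$ is a constant times the square of the critical radius
\begin{equation}\label{eq:radius}
r(\C)=\sup\{t\in[0,\diam\C]:\sigma w_\C(t)\ge t^2\},
\qquad w_\C(t)=\sup_{x\in\C}w(\C\cap B_t(x)).
\end{equation}
Our main result, Theorem~\ref{thm:minimax}, is a matching lower bound for all estimators. For every closed convex $\C$,
\begin{equation}\label{eq:main}
\sup_{\D\subseteq\C\text{ closed convex}}\MM(\D)\asymp r(\C)^2
\end{equation}
with universal constants. If $\C$ is a convex body containing the origin, the lower bound is already attained by a body $\D$ with $0.99\,\C\subseteq\D\subseteq\C$. Hence no bound on $\MM$ that is monotone in the constraint set, or stable under such perturbations, can improve on the Gaussian width. In particular, the local entropy characterization does not extend to the misspecified risk. We deduce that the largest possible value of $\MM(\C)/\RR(\C)$ in $\R^n$ is of order $\sqrt n$. The passage from $\C$ to a subset is necessary: we exhibit a body with $\MM(\C)\lesssim r(\C)^2/\sqrt n$.

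Our second result, Theorem~\ref{thm:adm}, concerns exact optimality. It states that $\hat\theta$ is admissible for $M$ if and only if $\C$ is contained in a line or is a two-dimensional plane. For example, $\max(Y_1,0)$ is admissible for estimating $\max(\theta_1^*,0)$, but two independent copies of this estimator are jointly inadmissible. Without a constraint, three copies are needed \cite{stein}.

Slower minimax rates under misspecification are known in other problems, including the excess risk over general classes with random design \cite{rst} and log-concave projection \cite{barber}. Our lower bound is closest in spirit to those for estimating a nonsmooth norm of a Gaussian mean \cite{lns,cailow}. Those bounds match moments coordinate by coordinate, which requires a product structure. We instead thin out a generic chaining tree at random. The thinning is a form of the soft covering argument from information theory \cite{wyner,cuff}, and we control it by hypercontractivity.

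Regarding admissibility, Chatterjee \cite{chatterjee} proved that $\hat\theta$ is admissible up to a universal constant when $\theta^*\in\C$; see also \cite{cgz}. The closest exact results are those of Basu, Nguyen and Sun \cite{basu}. They treat unrestricted $\theta^*$, estimators with values in $\C$, and the excess risk $\E\norm{\tilde\theta-\theta^*}^2-\dist(\theta^*,\C)^2$. For that risk, $\hat\theta$ is admissible for boxes in dimension at most four and for Euclidean balls in every dimension. Theorem~\ref{thm:adm} shows that the misspecified risk behaves in the opposite way on these sets from dimension two on. Two-dimensional Stein effects for other families and weighted losses were found by Berger \cite{berger} and Brown \cite{brown}.

Section~\ref{sec:background} lists the known results that we use. The minimax theorem is stated and proved in Section~\ref{sec:minimax}, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:adm} treats admissibility, and Section~\ref{sec:discussion} discusses an uncertain noise level and open questions. The lemmas are proved in the appendix.

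\section{Background and Notation}\label{sec:background}

Rescaling $Y$ and $\C$ reduces every statement to $\sigma=1$, which we assume in proofs unless a noise level is displayed. Estimators are measurable maps $\R^n\to\R^n$ and may depend on $\C$ and $\sigma$. Randomization does not help, since the loss is convex. A \emph{convex body} is a compact convex set with nonempty interior. We write $\phi$ for the standard Gaussian density in the relevant dimension, and $G$ for a standard Gaussian vector independent of $Z$.

The projection is $1$-Lipschitz and satisfies
\begin{equation}\label{eq:opt}
\inner{y-\Pi_\C(y),\,\Pi_\C(y)-u}\ge0\qquad\text{for all }u\in\C .
\end{equation}
Applying this at two points gives
\begin{equation}\label{eq:firm}
\norm{\Pi_\C(y)-\Pi_\C(y')}^2\le\inner{y-y',\,\Pi_\C(y)-\Pi_\C(y')}.
\end{equation}

Let $h_K(x)=\sup_{u\in K}\inner{x,u}$, so that $w(K)=\E h_K(G)$. If $K\subseteq B_R(0)$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}h_K(G)\le R^2$. By convexity $w_\C(t)/t$ is nonincreasing, so $w_\C(t)>t^2$ for $0<t<r(\C)$. Also $r(\C)\le\sqrt n$, and $r(\D)\le r(\C)$ when $\D\subseteq\C$. Le Cam's two-point bound \cite[Ch.~2]{tsybakov} gives
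\begin{equation}\label{eq:twopoint}
\MM(\C)\ge\RR(\C)\ge c\min\{1,(\diam\C)^2\}
\end{equation}
for a universal $c>0$.

We use two deeper results. A \emph{chaining sequence} for a finite set $T\subseteq\R^n$ is a sequence of successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ of $T$ with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$. Its \emph{cost} is $\max_{t\in T}\sum_{j\ge0}2^{j/2}\diam A_j(t)$, where $A_j(t)$ is the cell of $\mathcal A_j$ containing $t$. The majorizing measure theorem \cite{talagrand} provides a universal constant $L$ such that
\begin{equation}\label{eq:mm}
\text{every chaining sequence has cost at least $w(T)/L$, and one has cost at most $Lw(T)$.}
\end{equation}
Nelson's hypercontractive inequality \cite{nelson} states that $\norm{\E[f(G)\mid G']}_{L^2}\le\norm{f(G)}_{L^{1+\rho^2}}$ for jointly Gaussian standard vectors $G,G'$ with cross-covariance $\rho I_n$. In particular,
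\begin{equation}\label{eq:hyper}
\norm{\E[f(G)\mid\tau G+Z]}_{L^2}\le\norm{f(G)}_{L^{1+\tau^2}} .
\end{equation}

\section{Main theorem: minimax risk and Gaussian width}\label{sec:minimax}

\begin{theorem}[Minimax risk]\label{thm:minimax}
There is a universal constant $c>0$ such that the following hold for all $n\ge1$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] For every nonempty closed convex $\C\subseteq\R^n$,
\[
c\,r(\C)^2\le\sup_{\D\subseteq\C}\MM(\D)\le\sup_{\D\subseteq\C}\LL(\D)\le9\,r(\C)^2,
\]
where $\D$ ranges over nonempty closed convex sets.
\item[(b)] Let $\C$ be a convex body containing $0$, and let $0<\varepsilon<1$. There is a convex body $\C'$ with $(1-\varepsilon)\C\subseteq\C'\subseteq\C$ and
\[
c\,\varepsilon^2r(\C)^2\le\MM(\C')\le\LL(\C')\le9\,r(\C)^2 .
\]
If $\C=-\C$, one can take $\C'=-\C'$.
\end{enumerate}
\end{theorem}

The estimator is allowed to know $\D$ or $\C'$ exactly. Since $\RR(\C')\le\RR(\C)$, the perturbation in (b) does not make the well-specified problem harder. Any added difficulty comes from means outside the constraint set.

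Part (b) follows from the construction for (a) by the mechanism observed in \cite{fang}: a mean lying outside the set in a normal direction selects a face. Let $\BB(\C)\le\MM(\C)$ denote the supremum, over priors on $\R^n$, of the Bayes risk for $M$. It is invariant under translations of $\C$.

\begin{lemma}[Faces and dilations]\label{lem:face}
Let $\C$ be compact and convex. If $F=\{u\in\C:\inner{\nu,u}=h_\C(\nu)\}$ for some $\nu$, then $\BB(\C)\ge\BB(F)$. Moreover, $\BB(\lambda\C)\ge\lambda^2\BB(\C)$ for $0<\lambda\le1$.
\end{lemma}

The hard subset will be a pyramid. The next lemma finds room for it.

\begin{lemma}\label{lem:room}
Let $\sigma=1$ and $r=r(\C)\ge20000$, and put $R=r/6$. There are a point $a$ and a finite set $T$ such that $a+\conv(\{0\}\cup T)$ lies in the intersection of $\C$ with a hyperplane,
\[
R/2\le\norm u\le R\quad\text{for all }u\in\conv T,
\qquad\text{and}\qquad w(T)\ge r^2/320\ge320R .
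\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:minimax}}

The main step is the following lemma. It produces a subset $S$ of $T$ whose support function is small at a Gaussian vector $G$ but large at another random vector $X$, although $\tau G$ and $\tau X$ cannot be reliably told apart in noise.

\begin{lemma}[Key lemma]\label{lem:key}
There is a universal $\tau_0>0$ with the following property. Let $R>0$, let $T\subseteq B_R(0)$ be finite with $w(T)\ge320R$, and let $0<\tau\le\tau_0$. Then there are a nonempty $S\subseteq T$ and a random vector $X$, independent of $Z$, such that
\begin{enumerate}
\item[(i)] $w(S)\le w(T)/32$;
\item[(ii)] $\P\{h_S(X)\ge w(T)/2\}\ge9/10$;
\item[(iii)] the laws of $\tau X+Z$ and $\tau G+Z$ are at total variation distance at most $1/10$.
\end{enumerate}
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:minimax}.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
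Write $r=r(\C)$.

\emph{Upper bounds.} This argument is standard. Since $r(\cdot)$ is monotone, it suffices to show $\LL(\C)\le9r^2$, which is trivial if $r=\diam\C$. Otherwise fix $t\in(r,\diam\C)$, let $\theta_0=\Pi_\C(\theta^*)$, and put
\[
W=\sup_{u\in\C\cap B_t(\theta_0)}\inner{Z,u-\theta_0}.
\]
Then $0\le\E W\le t^2$ and $\operatorname{Var}W\le t^2$. By \eqref{eq:firm} and convexity, $\norm{\hat\theta-\theta_0}\le\max\{t,W/t\}$. Hence $M(\hat\theta,\theta^*)\le2t^2+1$. A segment of length $s$ has width $s/\sqrt{2\pi}$, so $r\ge1/\sqrt{2\pi}$ in the present case. Letting $t\downarrow r$ gives $\LL(\C)\le(2+2\pi)r^2\le9r^2$.

\emph{Lower bound in (a).} If $r<20000$, then \eqref{eq:twopoint} proves both lower bounds with $\D=\C'=\C$. Otherwise take $a,T,R$ from Lemma~\ref{lem:room} and put
\[
\tau=\min\{\tau_0,R^2/w(T)\},\qquad d=\tau w(T)/R .
\]
Then $d\le R$, and $d$ is at least a universal multiple of $r$. Take $S$ and $X$ from Lemma~\ref{lem:key}, and let $\D_0=\conv(\{0\}\cup S)$. We claim that for every $x$,
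\begin{equation}\label{eq:pyramid}
\min\{h_S(x)/R,\;R/2\}\le\norm{\Pi_{\D_0}(x)}\le2\max\{h_S(x),0\}/R .
\end{equation}
Write $p=\Pi_{\D_0}(x)=\lambda s$ with $s\in\conv S$, so that $0\le\lambda\le2\norm p/R$. Taking $u=0$ in \eqref{eq:opt} gives $\norm p^2\le\inner{x,p}\le\lambda h_S(x)$, which proves the upper bound. Inside $B_{R/2}(0)$, the set $\D_0$ coincides with the convex cone generated by $S$. So if $\norm p<R/2$, then $p$ is also the projection of $x$ onto that cone. In that case $\inner{x,u}\le\inner{p,u}\le R\norm p$ for all $u\in S$, which proves the lower bound.

Consider the two priors $\theta^*=\tau G$ and $\theta^*=\tau X$. By (i) and Chebyshev's inequality,
\[
h_S(G)\le w(T)/32+10R\le w(T)/16
\]
with probability at least $0.99$. So \eqref{eq:pyramid} gives $\norm{\Pi_{\D_0}(\theta^*)}\le d/8$ with probability at least $0.99$ under the first prior. By (ii), it gives $\norm{\Pi_{\D_0}(\theta^*)}\ge d/2$ with probability at least $0.9$ under the second.

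Given an estimator $\tilde\theta$, decide in favor of the second prior when $\norm{\tilde\theta(Y)}>5d/16$. By (iii), the two error probabilities of this test sum to at least $0.9$. Hence the two probabilities of the event $\norm{\tilde\theta(Y)-\Pi_{\D_0}(\theta^*)}\ge3d/16$ sum to at least $0.79$. For the equal mixture of the priors we obtain
\[
\BB(\D_0)\ge\tfrac12\cdot0.79\cdot(3d/16)^2\ge d^2/100 .
\]
Thus $\D=a+\D_0\subseteq\C$ satisfies $\BB(\D)\ge cr^2$.

\emph{Lower bound in (b).} The polytope $\D$ lies in a hyperplane $\{u:\inner{\nu,u}=\beta\}$. We may assume $\beta\ne0$: otherwise replace $\D$ by $(\D+q)/2$, where $q\in\C$ and $\inner{\nu,q}\ne0$, which loses at most a factor $4$ in $\BB$ by Lemma~\ref{lem:face}. Choose the sign of $\nu$ so that $\beta>0$. Let $p$ maximize $\inner{\nu,\cdot}$ on $\C$, and define
\[
F=(1-\varepsilon)p+\varepsilon\D,\qquad\C'=\conv\big((1-\varepsilon)\C\cup F\big).
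\]
Then $(1-\varepsilon)\C\subseteq\C'\subseteq\C$. On $F$ the function $\inner{\nu,\cdot}$ equals $(1-\varepsilon)h_\C(\nu)+\varepsilon\beta$, which exceeds its maximum on $(1-\varepsilon)\C$. So $F$ is the face of $\C'$ exposed by $\nu$, and Lemma~\ref{lem:face} gives
\[
\MM(\C')\ge\BB(F)\ge\varepsilon^2\BB(\D).
\]
If $\C$ is symmetric, include $-F$ in the convex hull as well. This does not change the exposed face.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A narrow cone and the price of misspecification}

Thin sets of the following kind are familiar as examples where least squares is suboptimal in the well-specified setting \cite{zhang,chatterjee,prasadan}. Here the exact roundness of the cross-section lets an estimator remove the bias of least squares at every $\theta^*\in\R^n$.

\begin{proposition}[Narrow cone]\label{prop:cone}
Let $\sigma=1$, $\ell=n^{1/4}$ and
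\[
\C=\{(x,u)\in\R\times\R^{n-1}:0\le x\le\ell,\ \norm u\le x/\ell\}.
\]
For all large $n$, we have $\MM(\C)\le15$ and $9r(\C)^2\ge\LL(\C)\ge\sqrt n/48$.
\end{proposition}

So Theorem~\ref{thm:minimax}(b) fails with $\C'=\C$. The same theorem shows that a perturbation of this cone by one percent raises its minimax risk from a constant to order $\sqrt n$. No larger gap is possible.

\begin{corollary}[Price of misspecification]\label{cor:price}
With suprema over closed convex $\C\subseteq\R^n$ having more than one point, and with universal implied constants,
\[
\sup_\C\frac{\MM(\C)}{\RR(\C)}\asymp\sqrt n
\qquad\text{and}\qquad
\sup_\C\frac{\LL(\C)}{\MM(\C)}\asymp\sqrt n .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:examples}.

\subsection{Sobolev ellipsoids}

Fix $0<\alpha<1/2$, and let $\sigma=n^{-1/2}$ and $\C=\{u\in\R^n:\sum_jj^{2\alpha}u_j^2\le1\}$. The well-specified rate is the classical $n^{-2\alpha/(2\alpha+1)}$ \cite{tsybakov}. We have $w(\C)\le(\sum_jj^{-2\alpha})^{1/2}\lesssim_\alpha n^{1/2-\alpha}$, and $\C$ contains a ball of radius $n^{-\alpha}$. Hence $r(\C)^2\asymp_\alpha n^{-\alpha}$.

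By Theorem~\ref{thm:minimax}(b), there is a norm whose unit ball $\C'$ lies between $0.99\,\C$ and $\C$ and satisfies
\[
\RR(\C')\lesssim_\alpha n^{-2\alpha/(2\alpha+1)},
\qquad
\MM(\C')\asymp\LL(\C')\asymp_\alpha n^{-\alpha}.
\]
On this ball, no estimator improves on the slower rate of least squares once the mean is unrestricted.

\section{Admissibility}\label{sec:adm}

We call $\hat\theta$ \emph{admissible} if no estimator $\tilde\theta$ satisfies $M(\tilde\theta,\theta^*)\le M(\hat\theta,\theta^*)$ for all $\theta^*\in\R^n$ with strict inequality for some $\theta^*$.

\begin{theorem}[Admissibility]\label{thm:adm}
Let $\C\subseteq\R^n$ be nonempty, closed and convex, and let $\sigma>0$. The least squares estimator is admissible for the misspecified risk if and only if $\C$ is contained in a line or is a two-dimensional affine subspace. In every other case, some estimator with values in $\C$ has strictly smaller misspecified risk at every $\theta^*\in\R^n$.
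\end{theorem}

In this section write $\Pi=\Pi_\C$. For a perturbation $g:\R^n\to\R^n$, define
\[
\Delta_g(\theta)=\tfrac12\big(M(\Pi+g,\theta)-M(\Pi,\theta)\big)
=\E_\theta\Big[\tfrac12\norm{g(Y)}^2+\inner{g(Y),\Pi(Y)-\Pi(\theta)}\Big].
\]
This is convex in $g$ and vanishes at $g=0$. Also let
\[
\Gamma(y,y')=\inner{y-\Pi(y),\,\Pi(y)-\Pi(y')},
\]
which is nonnegative by \eqref{eq:opt}. Two nearby points with $\Gamma>0$ allow an improvement on a large ball of means.

\begin{lemma}[Local improvement]\label{lem:local}
There are constants $A,K$, depending only on $n$, with the following property. Suppose that $0\in\C$, $T\ge2$, $\norm y\le T$, $\norm{y-y'}\le1/T$ and $\Gamma(y,y')\ge T^{-5}$. Then there is a function $g$ with $\sup\norm g\le1$ such that
\begin{align}
\Delta_g(\theta)&\le-T^{-K}\phi(y-\theta)&&\text{if }\norm\theta\le T,\label{eq:gain}\\
\Delta_g(\theta)&\le A(1+\norm y+\norm\theta)\,e^{(1+\norm y)\norm\theta}\phi(\theta)&&\text{for all }\theta.\label{eq:loss}
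\end{align}
\end{lemma}

For most sets, such pairs exist far out in every direction. Recall that the \emph{lineality space} of $\C$ consists of the directions of the lines contained in $\C$.

\begin{lemma}\label{lem:pairs}
Suppose that $0$ is interior to $\C$ and that the lineality space has dimension at most $n-2$. For every sufficiently large integer $R$ and every unit vector $\nu$, there are $y,y'$ such that, with $T=R^{24}$,
\[
\inner{y,\nu}=R,\qquad\norm y\le2R^3,\qquad\norm{y-y'}\le1/T,\qquad\Gamma(y,y')\ge T^{-5}.
\]
\end{lemma}

Two families of sets need separate arguments.

\begin{lemma}[Intervals]\label{lem:interval}
If $n=1$, then $\hat\theta$ is admissible.
\end{lemma}

\begin{lemma}[Half-planes and strips]\label{lem:strip}
Let $\C=I\times\R$, where $I\ne\R$ is a closed interval with nonempty interior. Then there is a function $g$ with $\Delta_g<0$ everywhere.
\end{lemma}

These four lemmas are proved in Appendix~\ref{app:adm}.

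\subsection{Proof of Theorem~\ref{thm:adm}}

\begin{proof}
We may work inside the affine hull of $\C$. An improvement there is also an improvement in $\R^n$. Conversely, take an estimator that dominates in $\R^n$, strictly at $\theta_1$. Project it onto the affine hull and average over the orthogonal component of $Y$, using its law under $\theta_1$. By Jensen's inequality, the result dominates inside the affine hull. So assume that $0$ is interior to $\C$. Projecting an estimator onto $\C$ never increases its loss, so improvements can always be given values in $\C$.

The case of a point is trivial, and $n=1$ is Lemma~\ref{lem:interval}. If $\C=\R^n$, then $\hat\theta=Y$, which is admissible for $n=2$ and can be strictly improved everywhere for $n\ge3$ \cite{stein}. If $n\ge2$ and the lineality space has dimension $n-1$, then $\C=I\times\R^{n-1}$ after a rotation, and we apply Lemma~\ref{lem:strip} to the first two coordinates.

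In the remaining case, Lemma~\ref{lem:pairs} applies. We combine local improvements at all scales, so that the loss caused by each is outweighed by the gain from another one closer to $\theta$. Let $R$ range over the powers of two with $R\ge R_0$, where $R_0$ is large. Let $\mathcal N_R$ be a $1/(4R^2)$-net of the unit sphere with at most $(9R^2)^n$ points. For $\nu\in\mathcal N_R$, let $g_{R,\nu}$ be the function given by Lemmas~\ref{lem:pairs} and~\ref{lem:local} with $T=R^{24}$. Define
\[
g=\sum_R\frac1{R\,|\mathcal N_R|}\sum_{\nu\in\mathcal N_R}g_{R,\nu}.
\]
The weights sum to at most one. By convexity, $\Delta_g$ is at most the corresponding weighted sum of the $\Delta_{g_{R,\nu}}$.

Fix $\theta$ and put $s=\norm\theta$. By \eqref{eq:gain}, every term with $R^{24}\ge s$ is negative. This settles the case $s\le R_0^{24}$, so assume $s>R_0^{24}$. The terms with $R^{24}<s$ have $\norm y\le2s^{1/8}$. By \eqref{eq:loss}, together they contribute at most
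\begin{equation}\label{eq:bad}
4As\exp(3s^{9/8})\,\phi(\theta).
\end{equation}
Now take the power of two $R$ with $s^{1/6}/2<R\le s^{1/6}$. It satisfies $R\ge R_0$ and $R^{24}\ge s$. Take $\nu\in\mathcal N_R$ within $1/(4R^2)$ of $\theta/s$. The associated point $y$ satisfies
\[
\inner{y,\theta}\ge s\Big(R-\frac{2R^3}{4R^2}\Big)\ge\frac{s^{7/6}}4,
\qquad\frac{\norm y^2}2\le2R^6\le2s .
\]
By \eqref{eq:gain}, this single term contributes at most
\[
-s^{-K'}\exp(s^{7/6}/4-2s)\,\phi(\theta),
\]
where $K'$ depends only on $n$. Since $7/6>9/8$, it outweighs \eqref{eq:bad} once $R_0$ is large enough. Hence $\Delta_g(\theta)<0$ for every $\theta$.
\end{proof}

\section{Further discussion}\label{sec:discussion}

\subsection{An uncertain noise level}

The estimator behind Proposition~\ref{prop:cone} uses both the exact shape of $\C$ and the exact value of $\sigma$. Theorem~\ref{thm:minimax}(b) shows that a small change of shape removes its advantage. Uncertainty about $\sigma$ does so too, for a much simpler reason.

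\begin{proposition}
Let $\C$ be closed and convex, and suppose the noise level is known only to lie in $\{\sigma/\sqrt2,\sigma\}$. Then the maximum misspecified risk of least squares, over all means and both noise levels, is at most $16$ times that of any estimator.
\end{proposition}

\begin{proof}
Let $\tilde\theta$ have risk at most $V$ at both levels, and put $\tau=\sigma/\sqrt2$. The vector $\theta+\tau G+\tau Z$ is an observation of $\theta$ at level $\sigma$. Given $G$, it is also an observation of $\theta+\tau G$ at level $\tau$. The triangle inequality in $L^2$ gives $\E\norm{\Pi_\C(\theta+\tau G)-\Pi_\C(\theta)}^2\le4V$ for all $\theta$. Applying this bound at $\theta$ and at $\theta+\tau G$ gives $\E\norm{\Pi_\C(\theta+\tau G+\tau Z)-\Pi_\C(\theta)}^2\le16V$.
\end{proof}

\subsection{Open questions}

We have not found a geometric formula for $\MM(\C)$ that is valid for each individual $\C$ when $\sigma$ is known. Section~\ref{sec:examples} shows that such a formula would have to change by a factor of order $\sqrt n$ between bodies that agree to within one percent.

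The improvements constructed for Theorem~\ref{thm:adm} are extremely small and are not proposed for practical use. It would be interesting to know how large a uniform improvement is possible for specific sets such as the monotone cone.

\appendix

\section{Proofs of lemmas in Section~\ref{sec:minimax}}\label{app:minimax}

\begin{proof}[Proof of Lemma~\ref{lem:face}]
For $s>0$, the point $p_s=\Pi_\C(\theta+s\nu)$ minimizes $\norm{u-\theta}^2+2s(h_\C(\nu)-\inner{\nu,u})$ over $u\in\C$. The minimum is at most $\norm{\Pi_F(\theta)-\theta}^2$. So as $s\to\infty$, every limit point of $p_s$ lies in $F$ and is at least as close to $\theta$ as $\Pi_F(\theta)$. Thus $p_s\to\Pi_F(\theta)$. Since $\C$ is bounded, the convergence also holds in $L^2$ under any prior on $\theta$.

The square root of a Bayes risk is the $L^2$ distance from the target to the space of functions of the data. Shifting the data by $s\nu$ does not change that space. Hence the Bayes risk for $\C$ under the shifted prior converges to the Bayes risk for $F$ under the original prior. This proves the first claim.

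For the second, note that $\Pi_{\lambda\C}(\lambda\theta)=\lambda\Pi_\C(\theta)$. Observing $\lambda\theta+Z$ is equivalent to observing $\theta+Z/\lambda$, which can be simulated from $\theta+Z$ by adding noise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:room}]
Let $t=r/2$. After a translation, $0\in\C$ and $K=\C\cap B_t(0)$ has $w(K)\ge t^2$. Since $\diam\C\ge2t$, there is $v\in\C$ with $\norm v=t/2$. Since $n\ge r^2>1$, there is a unit vector $\nu\perp v$.

Let $k_-$ and $k_+$ minimize and maximize $\inner{\nu,\cdot}$ on $K$. Let $K_0$ be the section of $K$ by the hyperplane through $(k_-+k_+)/2$ with normal $\nu$. Every $u\in K$ can be written as $\lambda s+(1-\lambda)k_\pm$ with $s\in K_0$ and $1\le\lambda\le2$, by joining $u$ to whichever of $k_\pm$ lies on the other side of the hyperplane. Therefore
\[
h_K(G)\le2\max\{h_{K_0}(G),0\}+|\inner{G,k_-}|+|\inner{G,k_+}| .
\]
Taking expectations gives $w(K)\le2w(K_0)+4t$, so $w(K_0)\ge t^2/3$.

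Fix $s_0\in K_0$, and put $a=s_0/2$ and $K_1=v/2+(K_0-s_0)/24$. Both $a$ and $a+K_1$ lie in $([0,v]+K_0)/2$, which is a convex subset of $\C$ contained in a hyperplane. The set $K_1$ is convex, and its points have norms between $t/4-t/12=R/2$ and $t/4+t/12=R$. Its width is at least $t^2/72$, so it has a finite subset $T$ with $w(T)\ge t^2/80=r^2/320$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $U$ be the almost surely unique maximizer of $\inner{G,\cdot}$ on $T$. By \eqref{eq:mm}, choose a chaining sequence $(\mathcal A_j)$ for $T$ with cost at most $Lw(T)$. We may assume that it eventually consists of singletons. Fix a universal integer $k$ with $L^22^{-k/2}\le1/32$, and put $\mathcal B_j=\mathcal A_{k+j}$. Choose $J$ so that $\mathcal B_J$ consists of singletons. For a cell $B$, write $p(B)=\P\{U\in B\}$. Cells with $p(B)=0$ are ignored below.

\emph{A random tree.} Take a rooted tree of depth $J$ with $N_0=1$ vertex at depth $0$ and $N_j=2^{2^j}$ vertices at depth $j\ge1$, in which vertices of equal depth have equally many children. Label the root with a cell $B\in\mathcal B_0$, drawn with probability $p(B)$. Given the labels up to depth $j-1$, label the vertices at depth $j$ independently: a child of a vertex labeled $B$ receives the cell $B'\in\mathcal B_j$, $B'\subseteq B$, with probability $p(B')/p(B)$. Each label at depth $j$ then has marginal law $p$ on $\mathcal B_j$.

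Let $S$ be the set of points that label the leaves. Let $Q$ be the average over the leaves of the conditional law of $G$ given that $U$ equals the label of the leaf. We show that, for some labeling, $S$ and $X\sim Q$ have the required properties.

\emph{Property (i).} At most $N_j$ cells of $\mathcal B_j$ meet $S$. So the partitions $\mathcal B_j$, restricted to $S$, form a chaining sequence for $S$. Because of the shift of index, its cost is at most $2^{-k/2}Lw(T)$. By \eqref{eq:mm}, we get $w(S)\le L^22^{-k/2}w(T)\le w(T)/32$ for every labeling.

\emph{Property (ii).} We have $h_S=h_T$ almost surely under $Q$. The average of $Q$ over labelings is the law of $G$. By Chebyshev's inequality,
\[
\E\,Q\{h_S<w(T)/2\}=\P\{h_T(G)<w(T)/2\}\le4R^2/w(T)^2<1/100 .
\]
So the labeling violates (ii) with probability at most $1/10$.

\emph{Property (iii).} Let $P_0$ be the law of $\tau G+Z$, and let $\norm\cdot_2$ be the norm of $L^2(P_0)$. Given $U\in B$, the density of $\tau G+Z$ with respect to $P_0$ is
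\[
f_B(y)=\P\{U\in B\mid\tau G+Z=y\}/p(B).
\]
Let $F_j$ be the average of $f_B$ over the labels at depth $j$. Then $F_J$ is the density of $\tau X+Z$. Put
\[
s_j=\sum_{B\in\mathcal B_j}p(B)\norm{f_B}_2^2\ \ge1 .
\]
For $B\in\mathcal B_{j-1}$, we have $f_B=\sum_{B'\subseteq B}f_{B'}\,p(B')/p(B)$, where $B'$ ranges over $\mathcal B_j$. So, given the earlier labels, $F_j-F_{j-1}$ is an average of $N_j$ independent centered terms $f_{B'}-f_B$. Each term has expected squared norm $s_j-s_{j-1}$. By orthogonality,
\begin{equation}\label{eq:chisq}
\E\norm{F_J-1}_2^2=(s_0-1)+\sum_{j=1}^J\frac{s_j-s_{j-1}}{N_j}\le\sum_{j=0}^J\frac{s_j-1}{N_j}.
\end{equation}
Let $\alpha=2^{k+1}\tau^2$, and assume $\alpha\le1/2$. By \eqref{eq:hyper},
\[
p(B)\norm{f_B}_2^2\le p(B)^{2/(1+\tau^2)-1}\le p(B)^{1-2\tau^2}.
\]
Concavity then gives $s_j\le|\mathcal B_j|^{2\tau^2}\le2^{\alpha2^j}$. So \eqref{eq:chisq} is at most
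\[
2^\alpha-1+\sum_{j\ge1}2^{-2^j}\big(2^{\alpha2^j}-1\big).
\]
This depends only on $\alpha$, and it tends to zero as $\alpha\downarrow0$ by dominated convergence. Choose $\tau_0$ so that it is at most $1/100$ for all $\tau\le\tau_0$. Then $\norm{F_J-1}_2\le1/5$ with probability at least $3/4$. This implies (iii), since the total variation distance is at most $\norm{F_J-1}_2/2$.

As $1/10+1/4<1$, some labeling satisfies all three properties.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
Write $\theta=(\theta_1,\theta')$ and $\rho=\norm{\theta'}$. By rotational symmetry, the first coordinate of $\Pi_\C(\theta)$ is $f(\theta_1,\rho)$, where $f$ is the first coordinate of the planar projection onto the triangle with vertices $(0,0)$ and $(\ell,\pm1)$. That projection is piecewise affine, and its derivative is the orthogonal projection onto the direction of a face. Hence, for $\rho\ge0$,
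\[
0\le\partial_1f\le1,\qquad0\le\partial_2f\le\ell/(\ell^2+1)\le1/\ell .
\]

Let $\hat\rho^2=\max\{\norm{Y'}^2-(n-1),0\}$ with $\hat\rho\ge0$. Then $\E(\hat\rho^2-\rho^2)^2\le2n+4\rho^2$. Also $(\hat\rho-\rho)^2$ is at most both $|\hat\rho^2-\rho^2|$ and $(\hat\rho^2-\rho^2)^2/\rho^2$. Using the first bound when $\rho^2\le\sqrt n$ and the second otherwise gives $\E(\hat\rho-\rho)^2\le6\sqrt n$. The estimator $(f(Y_1,\hat\rho),0)$ therefore has risk at most $2+12\sqrt n/\ell^2+1=15$.

At $\theta^*=0$ and for large $n$, the event $\{Z_1\ge0,\ \norm{Z'}\ge\sqrt n/2\}$ has probability at least $1/3$. On it, the first coordinate of $\hat\theta$ is at least $f(0,\ell^2/2)=\ell^3/(2\ell^2+2)\ge\ell/4$. Thus $\LL(\C)\ge\sqrt n/48$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Both ratios are at least one, so the lower bounds need proof only for large $n$. Proposition~\ref{prop:cone} gives the second. Applying Theorem~\ref{thm:minimax}(b) to the same cone gives the first.

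For the upper bounds, it suffices to show $r(\C)^2\lesssim\sqrt n\,\RR(\C)$; compare the bounds for well-specified least squares in \cite{prasadan}. If $\diam\C\le1$, this follows from \eqref{eq:twopoint}. Otherwise $\RR(\C)\gtrsim1$, and it is enough to prove
\[
r(\C)^2\le4\sqrt{n\,\RR(\C)} .
\]
Fix $0<t<r(\C)$, and translate so that $0\in\C$ and $K=\C\cap B_t(0)$ has width at least $t^2$. Let $U$ maximize $\inner{G,\cdot}$ on $K$, and put $V=U+2Z$ and $\hat U=\E[U\mid V]$. The well-specified minimax risk at noise level $2$ is $4\RR(\C/2)\le4\RR(\C)$. So $\E\norm{U-\hat U}^2\le4\RR(\C)$.

The mutual information between $G$ and $V$ is at most $\E\norm U^2/8\le t^2/8$. A law with mean $\mu$ has Kullback--Leibler divergence at least $\norm\mu^2/2$ from $N(0,I_n)$. Hence $\E\norm{\E[G\mid V]}^2\le t^2/4$. Since $\norm{\hat U}\le t$,
\[
t^2\le\E\inner{G,\hat U}+\E\inner{G,U-\hat U}\le t^2/2+2\sqrt{n\,\RR(\C)} .
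\]
Letting $t\uparrow r(\C)$ completes the proof.
\end{proof}

\section{Proofs of lemmas in Section~\ref{sec:adm}}\label{app:adm}

\subsection{Local improvements}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $v$ be the unit vector in the direction of $y-\Pi(y)$, and let $\gamma=T^{-6}$. Since $\norm{y-\Pi(y)}\le T$, we have $\inner{v,\Pi(y)-\Pi(y')}\ge\gamma$. In particular $\norm{y-y'}\ge\gamma$. Put $\kappa=e^{-10}$ and $\rho=\kappa^2\gamma/4$, and define
\[
g=\rho\,\big(\kappa\mathbf 1_{B_\rho(y')}-\mathbf 1_{B_\rho(y)}\big)\,v .
\]
The two balls are disjoint and lie in $B_{2/T}(y)\subseteq B_1(y)$. The bound \eqref{eq:loss} follows from $\norm{\Pi(x)-\Pi(\theta)}\le\norm{x-\theta}$ and $\phi(x-\theta)\le e^{\inner{x,\theta}}\phi(\theta)$.

Now let $\norm\theta\le T$. On both balls, $\phi(x-\theta)/\phi(y-\theta)\in[e^{-5},e^5]$. So the probabilities $p=\P_\theta\{Y\in B_\rho(y)\}$ and $p'=\P_\theta\{Y\in B_\rho(y')\}$ satisfy $\kappa p'\le p\le p'/\kappa$.

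Let $H=\inner{v,\Pi(y)-\Pi(\theta)}$, which is nonnegative by \eqref{eq:opt}. The function $\inner{v,\Pi(x)-\Pi(\theta)}$ is at least $H-\rho$ on $B_\rho(y)$ and at most $H-\gamma+\rho$ on $B_\rho(y')$. So the linear term of $\Delta_g(\theta)$ is at most
\[
\rho\big[-H(p-\kappa p')+\rho(p+\kappa p')-\kappa\gamma p'\big]
\le\rho p'(2\rho/\kappa-\kappa\gamma)=-\rho\kappa\gamma p'/2 .
\]
The quadratic term is at most $\rho^2p'/\kappa=\rho\kappa\gamma p'/4$. Hence
\[
\Delta_g(\theta)\le-\rho\kappa\gamma p'/4\le-c_n\gamma^{n+2}\phi(y-\theta)
\]
for some $c_n>0$. Since $T\ge2$, this gives \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Let $B_\rho(0)\subseteq\C$ with $\rho>0$, and fix a two-dimensional subspace $P$ orthogonal to the lineality space. The symmetric closed convex set $\C\cap(-\C)\cap P$ contains no line, so it is bounded. The convex function $\dist(x,\C)+\dist(-x,\C)$ on $P$ therefore vanishes at $0$ and is positive on a large circle. It follows that this function is at least $c\norm x$ outside that circle, for some $c>0$.

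Given $\nu$, choose a unit vector $\xi\in P$ orthogonal to $\nu$. Let $N=2TR^3$. For integers $|i|\le N$, put
\[
y_i=R\nu+\frac i{2T}\,\xi,\qquad p_i=\Pi(y_i),\qquad z_i=y_i-p_i,\qquad H_i=\inner{z_i,p_i}.
\]
By \eqref{eq:opt}, $H_i=h_\C(z_i)\ge\rho\norm{z_i}$. Also $H_0\le R^2$. So for all large $R$, uniformly in $\nu$,
\[
\sum_{|i|<N}(N-|i|)(H_{i+1}-2H_i+H_{i-1})=H_N+H_{-N}-2H_0\ge\rho(cR^3-2R)-2R^2\ge1 .
\]
The weights sum to $N^2$. Hence some $i$ has $H_{i+1}-2H_i+H_{i-1}\ge N^{-2}$.

Let $\gamma$ be the largest value of $\Gamma$ on ordered pairs from $\{y_{i-1},y_i,y_{i+1}\}$. Define
\[
D_{j,k}=\inner{z_j-z_k,\,p_j-p_k}=\Gamma(y_j,y_k)+\Gamma(y_k,y_j)\ge0 .
\]
The vector $\zeta=z_{i+1}-2z_i+z_{i-1}$ also equals $-(p_{i+1}-2p_i+p_{i-1})$. Taking the inner product of the two expressions gives
\[
\norm\zeta^2=D_{i-1,i+1}-2D_{i-1,i}-2D_{i,i+1}\le2\gamma .
\]
Since $\norm{p_i}\le\norm{y_i}\le2R^3$,
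\[
N^{-2}\le H_{i+1}-2H_i+H_{i-1}
=\inner{\zeta,p_i}+\Gamma(y_{i+1},y_i)+\Gamma(y_{i-1},y_i)\le2R^3\sqrt{2\gamma}+2\gamma .
\]
If $\gamma\le1$, the right side is at most $5R^3\sqrt\gamma$. In either case, $\gamma\ge(400R^{114})^{-1}\ge T^{-5}$ for large $R$. A pair attaining $\gamma$ has all the required properties.
\end{proof}

\subsection{Intervals}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
Suppose $M(\tilde\theta,\theta)\le M(\Pi,\theta)$ for all $\theta$. After projecting $\tilde\theta$ onto $\C$, it suffices to show that $g=\tilde\theta-\Pi$ vanishes almost everywhere.

Suppose $\C$ has a finite right endpoint $u$. For $\theta>u$, the ratio $M(\Pi,\theta)/\phi(\theta-u)$ is at most $\int_0^\infty s^2e^{-s^2/2}\,ds$. On the other hand,
\[
\frac{M(\tilde\theta,\theta)}{\phi(\theta-u)}\ge\int_0^\infty g(u+s)^2\,e^{s(\theta-u)-s^2/2}\,ds .
\]
Letting $\theta\to\infty$ shows that $g=0$ almost everywhere to the right of $u$. A finite left endpoint is handled in the same way. So $g$ vanishes outside $\C$.

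The rest is a weighted form of the differential inequality argument of Hodges and Lehmann \cite{hodges}. Let $q(\theta)=\exp(\dist(\theta,\C)^2/2)$ and $H(\theta)=q(\theta)\,\E_\theta g(Y)$. We have $q'/q=\theta-\Pi(\theta)$, and $\Pi(Y)=Y$ wherever $g(Y)\ne0$. Hence
\[
H'(\theta)=q(\theta)\,\E_\theta\big[g(Y)(\Pi(Y)-\Pi(\theta))\big]
\le-\tfrac12q(\theta)\,\E_\theta g(Y)^2\le-\tfrac12H(\theta)^2 .
\]
The first inequality is $\Delta_g\le0$. The second follows from the Cauchy--Schwarz inequality and $\P_\theta\{Y\in\C\}\le1/q(\theta)$.

If $H(\theta_0)<0$, then $H<0$ and $(1/H)'\ge1/2$ on $[\theta_0,\infty)$, which is impossible. If $H(\theta_0)>0$, we get a similar contradiction on $(-\infty,\theta_0]$. So $H\equiv0$, and the display forces $\E_\theta g(Y)^2=0$.
\end{proof}

\subsection{Half-planes and strips}

Here local improvements are available only near the boundary lines. We use the unconstrained coordinate to move their losses to places where they can be paid for. For $f:\R\to\R$, define
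\[
\Lambda f(a)=\int f(t)\,e^{at-t^2/2}\,dt,
\qquad\text{so that}\qquad\E f(a+Z_1)=\phi(a)\,\Lambda f(a).
\]
Throughout this subsection, $b=10^{-3}$.

\begin{lemma}\label{lem:profiles}
There is a constant $A$ such that, for every integer $k$ with $|k|$ large enough, some bounded, compactly supported function $f_k$ satisfies
\begin{align}
0\le\Lambda f_k(a)&\le A\,e^{ba^2-b(a-k)^2/3}&&\text{for all }a,\label{eq:f1}\\
\Lambda f_k(a)&\ge\tfrac12e^{ba^2}&&\text{for }|a-k|\le1,\label{eq:f2}\\
\Lambda(f_k^2)(a)&\le e^{ba^2-1.01bk^2}&&\text{for all }a.\label{eq:f3}
\end{align}
\end{lemma}

\begin{proof}
By reflection, assume $k>0$. Let $\eta=bk/50$, and let $N$ be the least even integer with $N\ge5\eta^2/b=bk^2/500$. Define
\[
V(\alpha)=(2v-v^2)^N\ge0,\qquad\text{where }v=e^{\eta\alpha/N}.
\]
If $v\le2$, then $V(\alpha)\le1$. If $v>2$, then $\alpha>N\log2/\eta$, and
\[
V(\alpha)\le e^{2\eta\alpha}\le\exp\Big(\frac{2\eta^2\alpha^2}{N\log2}\Big)\le e^{0.6b\alpha^2}.
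\]
For $|\alpha|\le1$ and large $k$, we have $V(\alpha)=(1-(v-1)^2)^N\ge1-4\eta^2/N\ge1-b$.

By the binomial theorem, $V(\alpha)=\sum_jc_je^{\alpha u_j}$ with $u_j\in[\eta,2\eta]$ and $\sum_j|c_j|=3^N$. Since $(\sinh\alpha)/\alpha=\frac12\int_{-1}^1e^{\alpha s}\,ds$, we can write
\[
e^{2bk\alpha}\,V(\alpha)\,\frac{\sinh\alpha}\alpha=\int q(t)\,e^{\alpha t}\,dt,
\]
where $|q|\le3^N$ and $q$ is supported in $[2bk+\eta-1,\,2bk+2\eta+1]$. Set $f_k(t)=e^{bk^2-kt+t^2/2}q(t)$. With $\alpha=a-k$,
\[
\Lambda f_k(a)=e^{ba^2-b\alpha^2}\,V(\alpha)\,\frac{\sinh\alpha}\alpha .
\]
As $1\le(\sinh\alpha)/\alpha\le e^{|\alpha|}$, this proves \eqref{eq:f1} and \eqref{eq:f2}.

For large $k$, every $t$ in the support of $q$ has the form $2bk\rho$ with $1.009\le\rho\le1.021$. Using $at\le ba^2+t^2/(4b)$, we get
\[
2bk^2-2kt+t^2/2+at\le ba^2+bk^2(2-4\rho+\rho^2+2b\rho^2)\le ba^2-1.015bk^2 .
\]
Hence $\Lambda(f_k^2)(a)\le(\eta+2)\,9^Ne^{ba^2-1.015bk^2}$. Since $9^N\le81e^{0.0044bk^2}$, this gives \eqref{eq:f3} for large $k$.
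\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strip}]
Assume that $0$ is the right endpoint of $I$. For each large integer $T$, apply Lemma~\ref{lem:local} to $I$ with $y=1/(2T)$ and $y'=-y$. Call the resulting function $g^T$, and let $D_T(a)=\Delta_{g^T}(a)/\phi(a)$. After enlarging the constants,
\begin{equation}\label{eq:DT}
D_T(a)\le-T^{-K}\quad\text{if }|a|\le T,
\qquad D_T(a)\le Ae^{3|a|}\quad\text{for all }a .
\end{equation}

Fix a large integer $k_0$. No constant below depends on $k_0$. For $|k|\ge k_0$, let $x_k=e^{1.005bk^2}$, so that $2x_k<x_{k+1}$ when $k\ge k_0$. Define $\omega_k:[0,\infty)\to[0,1]$ to equal $1-1/\log(e+x)$ on $[0,x_k]$, to decrease linearly to zero on $[x_k,2x_k]$, and to vanish afterwards. Let $m(x)$ be the least $k\ge k_0$ with $|x|<x_k$. At the data point $(t,x)\in\R^2$, define $g=(g_1,g_2)$ by
\[
g_1(t,x)=g^{2m(x)}(t),
\qquad
g_2(t,x)=-\operatorname{sign}(x)\sum_{|k|\ge k_0}\omega_k(|x|)\,f_k(t).
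\]
Since $\omega_k(0)=0$, the function $g_2$ is Lipschitz in $x$. Both $|g_2|$ and $|\partial_xg_2|$ are at most $\sum_k|f_k(t)|$, which is square integrable under every $N(a,1)$ by \eqref{eq:f3}. Gaussian integration by parts in the second coordinate gives, for $\theta=(a,a')$,
\[
\Delta_g(\theta)=\phi(a)\,\E\,\Psi(a,|a'+Z_2|),
\]
where
\[
\Psi(a,x)=D_{2m(x)}(a)+\tfrac12\Lambda\big(g_2(\cdot,x)^2\big)(a)-\sum_k\omega_k'(x)\,\Lambda f_k(a).
\]
We show that $\Psi(a,x)<0$ for every $a$ and almost every $x>0$.

Write $m=m(x)$. The indices $|k|\le m-2$ contribute nothing. For $|k|=m-1$ we have $\omega_k'(x)\ge-1/x_{m-1}$. For $|k|\ge m$ we have $\omega_k'(x)\ge c\,m^{-4}/x_m$. By the Cauchy--Schwarz inequality, $g_2^2\le\sum k^2f_k^2$, where the sum is over $|k|\ge\max\{m-1,k_0\}$. Lemma~\ref{lem:profiles} therefore yields
\[
\Psi(a,x)\le D_{2m}(a)+P+Q-J\,\mathbf 1_{\{|a|\ge m\}},
\]
where
\[
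P=\frac{2A}{x_{m-1}}\,e^{ba^2-b(|a|-m+1)^2/3},
\qquad Q=e^{ba^2-1.009bm^2},
\qquad J=\frac{c\,e^{ba^2}}{2m^4x_m}.
\]

Suppose first that $|a|\le1.002m$. Since $1.002^2<1.005$, we have $P+Q\le e^{-c'm^2}$ for a constant $c'>0$ and large $m$. By \eqref{eq:DT}, $D_{2m}(a)\le-(2m)^{-K}$. So $\Psi<0$ when $k_0$ is large.

Suppose next that $|a|>1.002m$. Uniformly in such $a$, as $m\to\infty$,
\[
P/J\lesssim m^4\exp\big(2.01bm-b(0.002m)^2/3\big)\to0,
\qquad Q/J\lesssim m^4e^{-0.004bm^2}\to0 .
\]
If $|a|\le2m$, then $D_{2m}(a)<0$. If $|a|>2m$, then $J\gtrsim m^{-4}e^{ba^2/2}$, so $Ae^{3|a|}/J\to0$ uniformly as well. Thus $\Psi<0$ in this case too, when $k_0$ is large.
\end{proof}

\end{document}
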